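# Beyond the Chen–Ledoux condition: sharp deviations for bipower and multipower variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multipower variations of total power $p>2$, on a regular grid, for a continuous process with bounded drift and deterministic, positive, Lipschitz volatility. The Gaussian moderate deviation principle holds at scale $b_n$ if and only if $b_n=o(n^{1/(2p-2)})$. No other polynomially bounded function of a fixed number of increments raises this exponent, if it is consistent for every constant volatility. We find the rate function at and beyond the threshold. When the first or last power is below $2$, no finite block of summands gives the right rate. In that case, without drift, a fixed upward deviation is produced by $\kappa\log\log n+O(1)$ consecutive increments, with $\kappa>0$ explicit. In the same model we prove the large deviation principle for the classical bipower variation.

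## 1. Motivation and context

A moderate deviation principle (MDP) says that the Gaussian tail predicted by the central limit theorem remains correct, on the logarithmic scale, for deviations that grow with the sample size. Once it is known, one asks where it stops and what replaces it.

The independent case suggests an answer. Let $Y_i$ be i.i.d., centred and bounded below, with $\log\mathbb P(Y_1>y)\sim-cy^a$ and $0<a<1$. The event $\{Y_1+\dots+Y_n>b_n\sqrt n\}$ can be produced by all the summands together, at a cost of order $b_n^2$, or by one summand, at cost $c(b_n\sqrt n)^a$. The Chen–Ledoux condition
$$\frac1{b_n^2}\log\Big(n\max_{i\le n}\mathbb P(|Y_i|>b_n\sqrt n)\Big)\longrightarrow-\infty\tag{1.1}$$
makes the second mechanism negligible. When that mechanism is much the cheaper, one summand carries the whole deviation (Nagaev [22]).

Djellout, Guillin, Jiang and Samoura [8] give an MDP for bipower variations whose summands satisfy (1.1). We determine how far this result can be improved. For power functions, (1.1) locates the end of the Gaussian range exactly. However, the one-summand mechanism behind (1.1) can give the wrong rate beyond that range, although the summands are only $1$-dependent.

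The model is
$$dX_t=\beta_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a Brownian motion and $\sigma$ is deterministic. We observe $\Delta_iX=X_{i/n}-X_{(i-1)/n}$ for $1\le i\le n$.

Recall that $(\xi_n)$ satisfies the large deviation principle (LDP) with speed $a_n$ and rate function $I$ if $I$ has compact level sets and, for each Borel set $A$, all limit points of $a_n^{-1}\log\mathbb P(\xi_n\in A)$ lie between $-\inf_{A^\circ}I$ and $-\inf_{\bar A}I$.

**Bipower and multipower variations.** Fix $k\ge1$ and $r_1,\dots,r_k>0$, and put $p=r_1+\dots+r_k$. With $z_i=\sqrt n\,|\Delta_iX|$, let
$$V_n=\frac1n\sum_{i=0}^{n-k}z_{i+1}^{r_1}\cdots z_{i+k}^{r_k},\qquad V=\prod_{j=1}^k\mathbb E|Z_1|^{r_j}\int_0^1\sigma_t^p\,dt.$$
Throughout, the $Z_i$ are independent standard Gaussian variables. Consistency and asymptotic normality are treated in [2, 3]. Bipower variation is the case $k=2$. The powers $(\frac43,\frac43,\frac43)$ and $(1,1,1,1)$ give the usual tripower and quadpower estimators of quarticity.

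LDPs are known for realised variance [9] and threshold estimators [10]. Djellout and Yang treat the Hayashi–Yoshida estimator under even–odd sampling [11], and find the threshold $n^{1/6}$ for its MDP under Poisson sampling [12]. These statistics are quadratic forms or truncations of them. We know of no earlier LDP for $V_n$ with $k\ge2$ outside the Gaussian range.

For $k=1$ the summands are independent, and our Theorem 2.1 is of the type found in [22, 5, 16]. For dependent sums with heavy tails, Mikosch and Rodionov [19] give conditions under which the one-summand approximation survives. For regularly varying $m$-dependent sequences, a block of bounded length determines the asymptotics [20]. Proposition 2.3 and Theorem 2.4 show that standard volatility estimators follow neither pattern.

**General functions.** For $f:\mathbb R^k\to\mathbb R$, put
$$V_n(f)=\frac1n\sum_{i=0}^{n-k}f(\sqrt n\,\Delta_{i+1}X,\dots,\sqrt n\,\Delta_{i+k}X).$$
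The generalised bipower variation of [8] corresponds to $f(x,y)=g(x)h(y)$. One might hope that a better choice of $f$ would estimate $\int\sigma^p$ with a longer Gaussian range. Theorem 2.2 shows that, for $p>2$, no polynomially bounded choice improves the exponent.

Section 2 states the results and Section 3 proves them. The appendix contains the estimate for $m$-dependent arrays that the proofs need.

## 2. Main Results

We use two conditions.

**(C1)** The function $\sigma$ is deterministic, positive and Lipschitz on $[0,1]$. We write $\bar\sigma=\max\sigma$.

**(C2)** The drift $\beta$ is progressively measurable and bounded.

Finite sequences are extended by zeros, and $\|\cdot\|$ is the Euclidean norm. For a nonnegative sequence $u$, set
$$T_i(u)=u_{i+1}^{r_1}\cdots u_{i+k}^{r_k},\qquad F(u)=\sum_iT_i(u).$$
Thus $nV_n=F(z)$. The asymptotic variance is
$$\Sigma=\sum_{|i|<k}\operatorname{Cov}\big(T_0(|Z|),T_i(|Z|)\big)\int_0^1\sigma_t^{2p}\,dt,\qquad |Z|=(|Z_i|)_{i\in\mathbb Z}.$$
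For $p>2$ define
$$M_m=\max\{F(u):u\in\mathbb R_+^m,\ \|u\|=1\},\qquad M=\sup_mM_m\in(0,1],$$
$$J(y)=\frac1{2\bar\sigma^2}\Big(\frac yM\Big)^{2/p}\quad(y\ge0),\qquad J(y)=+\infty\quad(y<0).$$

### 2.1. The exact range of moderate deviations

Let $b_n\to\infty$ and $R_n=(b_n\sqrt n)^{1/p}$. For $p>2$,
$$R_n^2/b_n^2=\big(n^{1/(2p-2)}/b_n\big)^{2(p-1)/p}.$$

**Theorem 2.1.** *Assume (C1) and (C2), and let $\xi_n=\frac{\sqrt n}{b_n}(V_n-V)$.*

*(a) Suppose that $p\le2$ and $b_n=o(\sqrt n)$, or that $p>2$ and $b_n=o(n^{1/(2p-2)})$. Then $(\xi_n)$ satisfies the LDP with speed $b_n^2$ and rate function $x^2/(2\Sigma)$.*

*(b) Suppose that $p>2$ and $R_n^2/b_n^2\to\alpha\in[0,\infty)$. Then $(\xi_n)$ satisfies the LDP with speed $R_n^2$ and rate function*
$$I_\alpha(x)=\inf_{y\ge0}\Big\{\frac{(x-y)^2}{2\alpha\Sigma}+J(y)\Big\}\quad(\alpha>0),\qquad I_0=J.$$

*(c) For $p>2$, the conclusion of (a) holds only if $b_n=o(n^{1/(2p-2)})$.*

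**Remark 2.1.** Since $\log\mathbb P(T_i(z)>y)\asymp-y^{2/p}$, the restriction in (a) for $p>2$ is exactly (1.1). For $k\le2$, part (a) is therefore the statement of [8, Remarks 2.8 and 2.9]. Part (c) shows that the Gaussian range stops at $n^{1/4}$ for the cubic variation considered there, and at $n^{1/6}$ for quarticity. Taking $b_n=\sqrt n$ in (b) gives the LDP for $V_n-V$, with speed $n^{2/p}$ and rate function $J$.

The next result allows arbitrary functions, of either sign. Its moment assumption says precisely that $V_n(f)$ is consistent for $\sigma^p$ at every constant volatility.

**Theorem 2.2.** *Let $p>2$. Let $f:\mathbb R^k\to\mathbb R$ be Borel and polynomially bounded, with $\mathbb Ef(\tau Z_1,\dots,\tau Z_k)=\tau^p$ for all $\tau>0$. Let $X=\sigma W$ with $\sigma>0$ constant, and let $b_n=n^a$ with $\frac1{2p-2}\le a<\frac12$. There is $C<\infty$ such that, for all $x>0$,*
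$$\limsup_{n\to\infty}\frac1{b_n^2}\log\mathbb P\Big(\frac{\sqrt n}{b_n}|V_n(f)-\sigma^p|\ge x\Big)\ge-Cx^{2/p}.$$
*In particular, no MDP with a rate function $cx^2$, $c>0$, holds at this scale.*

### 2.2. The number of increments behind a large deviation

The tail of one summand is governed by $M_k=\prod_j(r_j/p)^{r_j/2}$. The one-summand approximation gives the correct rate exactly when $M=M_k$.

**Proposition 2.3.** *Let $p>2$. If $\min(r_1,r_k)\ge2$, then $M=M_k$. Otherwise*
$$M_k<M_{k+1}<M_{k+2}<\dots<M\le kM_k.$$

**Remark 2.2.** A sum of $m$ consecutive summands is at most $M_{m+k-1}$ times the $p$-th power of the norm of the $z_i$ involved. Hence, in the second case, for each fixed $m$ and $x>0$ there is $c>0$ such that, for large $n$,
$$\mathbb P(V_n>V+x)\ \ge\ e^{cn^{2/p}}\;n\max_i\mathbb P\big(T_{i+1}(z)+\dots+T_{i+m}(z)>nx\big).$$
So replacing summands by blocks of a fixed length in (1.1) never gives the true rate.

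**Remark 2.3.** Constant vectors give $M\ge(m-k+1)m^{-p/2}$. For tripower quarticity, $M\ge1/8$ whereas $M_3=1/9$. For quadpower quarticity, $M\ge1/12$ whereas $M_4=1/16$. For equal powers, $M/M_k\to k$ as $p\downarrow2$, so the factor $k$ is optimal. We have no closed formula for $M$ in the second case.

We now count the increments that take part in the deviation. If $r_k<2$, let $\gamma_+>1$ be the unique solution of the first equation below. If $r_1<2$, let $\gamma_->1$ be that of the second:
$$\sum_{j=1}^kr_j\gamma_+^{\,j-k}=2,\qquad\sum_{j=1}^kr_j\gamma_-^{\,1-j}=2.\tag{2.1}$$
Put $\kappa_\pm=1/\log\gamma_\pm$. Put $\kappa_+=0$ if $r_k\ge2$, and $\kappa_-=0$ if $r_1\ge2$. Let $\ell_n=\log\log n$, and let $i_n$ be the first index maximising $T_i(z)$.

**Theorem 2.4.** *Assume (C1), $\beta=0$ and $p>2$. Suppose that $b_n/n^{1/(2p-2)}\to\infty$ and $b_n=O(\sqrt n)$. There is a constant $C$ such that, conditionally on $\{V_n\ge V+b_n/\sqrt n\}$, the following hold with probability tending to one:*

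*(i) $\log n<i_n<n-\log n$;*

*(ii) $z_i\ge R_n^{1/2}$ whenever $-\kappa_-\ell_n+C\le i-i_n\le\kappa_+\ell_n-C$;*

*(iii) $z_i\le C\sqrt{\log n}$ whenever $i-i_n\notin[-\kappa_-\ell_n-C,\ \kappa_+\ell_n+C]$.*

*In particular, with conditional probability tending to one,*
$$\#\{i:z_i>\log n\}=(\kappa_-+\kappa_+)\log\log n+O(1).$$

**Remark 2.4.** The order $\sqrt{\log n}$ in (iii) is that of $\max_i z_i$ without conditioning. The constant $\kappa=\kappa_-+\kappa_+$ takes the following values.

| Powers | $\kappa$ |
|---|---|
| $(r,q)$ with $r,q\ge2$ | $0$ |
| $(r,q)$ with $q<2\le r$ | $1/\log\frac r{2-q}$ |
| $(r,q)$ with $r,q<2<r+q$ | $1/\log\frac r{2-q}+1/\log\frac q{2-r}$ |
| $(\frac43,\frac43,\frac43)$ | $2/\log(1+\sqrt3)$ |
| $(1,1,1,1)$ | $2/\log\gamma$, where $\gamma^3=\gamma^2+\gamma+1$ |

The iterated logarithm appears because the large increments decay doubly exponentially away from $i_n$. The same decay is known for solitary waves in chains of beads [14]. Condensates spread over many sites by nearest-neighbour interactions occur in statistical physics [15].

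### 2.3. Large deviations for the classical bipower variation

For $k=2$ and $r_1=r_2=1$, the MDP holds for all $b_n=o(\sqrt n)$. It remains to treat the endpoint $b_n=\sqrt n$.

Let $\nu$ be the law of $|Z_1|$. For $\lambda<1/2$, let $\mathcal K_\lambda$ be the operator on $L^2(\nu)$ with kernel $e^{\lambda xy}$, and let $\Lambda(\lambda)$ be the logarithm of its operator norm.

**Theorem 2.5.** *Under (C1) and (C2), $V_n=\sum_{i<n}|\Delta_iX||\Delta_{i+1}X|$ satisfies the LDP with speed $n$ and rate function*
$$I(x)=\sup_{\lambda<1/(2\bar\sigma^2)}\Big\{\lambda x-\int_0^1\Lambda(\lambda\sigma_t^2)\,dt\Big\}.$$
*The function $I$ is affine on a half-line $[x_c,\infty)$ if and only if $\int_0^1(\bar\sigma-\sigma_t)^{-1/2}dt<\infty$. Moreover, for $|\rho|<1$,*
$$\Lambda\Big(\frac\rho{1+\rho^2}\Big)=\log\Big(2\sqrt{1+\rho^2}\;\mathsf P(\rho)\Big),\tag{2.2}$$
*where $\mathsf P(\rho)=\lim_n\mathbb P(Y_1>0,\dots,Y_n>0)^{1/n}$ for the stationary sequence $Y_{i+1}=\rho Y_i+Z_{i+1}$.*

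**Remark 2.5.** The eigenvalue description of the persistence exponent $\mathsf P(\rho)$ is known, see [1]. Affine parts of rate functions are familiar for Gaussian quadratic forms [4]. For realised variance, $\Lambda(\lambda)$ is replaced by $-\frac12\log(1-2\lambda)$. The corresponding integral is then $\int(\bar\sigma-\sigma_t)^{-1}dt$, which is infinite under (C1). Thus a volatility that decreases linearly from its initial value gives an affine part for bipower variation and none for realised variance.

## 3. Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$. We write $R=R_n$.

By Girsanov's theorem, $X$ has no drift under an equivalent measure $\mathbb P_0$, and both densities have moments of all orders. Hölder's inequality gives, for $0<\eta<1$ and every event $E$,
$$c_\eta\mathbb P_0(E)^{1+\eta}\le\mathbb P(E)\le C_\eta\mathbb P_0(E)^{1-\eta}.$$
It is therefore enough to prove the LDPs for $\beta=0$. In that case
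$$z_i=s_i|Z_i|,\qquad s_i^2=n\int_{(i-1)/n}^{i/n}\sigma_t^2\,dt.$$
Condition (C1) gives $\mathbb EF(z)=nV+O(1)$ and $\operatorname{Var}F(z)/n\to\Sigma$. Since $\operatorname{Cov}(F(z),\sum_{i=1}^nZ_i^2)=p\,\mathbb EF(z)$, the Cauchy–Schwarz inequality gives $\Sigma\ge p^2V^2/2>0$.

The weighted arithmetic–geometric mean inequality gives
$$\sum_iT_i(u)^{2/p}\le\sum_i\sum_j\frac{r_j}p\,u_{i+j}^2=\|u\|^2.\tag{3.1}$$
For $p>2$ this shows that $M\le1$. By homogeneity, $F(u)\le M\|u\|^p$.

We say that $T_i$ *meets* a set of sites if that set intersects $\{i+1,\dots,i+k\}$. We write $u_A=u\mathbf 1_A$.

### Proof of Theorem 2.1

Note that $\xi_n=(F(z)-nV)/R^p$.

If $p\le2$, then $T_i(z)\le1+\max_jz_{i+j}^2$. Proposition 4.1 applies to the centred summands with $t_n=\lambda b_n/\sqrt n$, for each real $\lambda$. The Gärtner–Ellis theorem [7, Theorem 2.3.6] gives (a). From now on $p>2$.

*Step 1: truncation.* Let $\delta=\delta_n\to0$ with $\delta\ge1/\log n$. Let $\tilde z$ have the law of $z$ conditioned on $\{\max_iz_i\le\delta R\}$. Its coordinates are independent. Put $\tilde\xi_n=(F(\tilde z)-nV)/R^p$. We have
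$$\mathbb P(\max_iz_i>\delta R)\le2n\exp\big(-\delta^2R^2/(2\bar\sigma^2)\big).\tag{3.2}$$
Since $R\ge n^{1/(2p)}$ for large $n$, this is smaller than every negative power of $n$. Hence $\mathbb EF(\tilde z)=nV+O(1)$ and $\operatorname{Var}F(\tilde z)/n\to\Sigma$.

If $t_n=O(R^{2-p})$, then
$$|t_n|T_i(\tilde z)\le C\delta^{p-2}\max_j\tilde z_{i+j}^2.$$
As $\delta\to0$, Proposition 4.1 applies and gives
$$\log\mathbb E\,e^{t_n(F(\tilde z)-\mathbb EF(\tilde z))}=(\Sigma/2+o(1))\,nt_n^2.\tag{3.3}$$

For (a), take $t_n=\lambda b_n^2/R^p$ and $\delta=\max\{(b_n/R)^{1/2},1/\log n\}$. By (3.3), $\tilde\xi_n$ satisfies the required LDP. The laws of $z$ and $\tilde z$ differ in total variation by the probability in (3.2), which is superexponentially small at speed $b_n^2$. This proves (a).

For (b), take $\delta=1/\log n$ and $t_n=\lambda R^{2-p}$. Then $\tilde\xi_n$ satisfies the LDP with speed $R^2$ and rate function $G_\alpha(x)=x^2/(2\alpha\Sigma)$. Here $G_0$ is $0$ at the origin and $+\infty$ elsewhere.

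*Step 2: upper bound in (b).* Let $K=\lceil(\log n)^{(p+2)/2}\rceil$, so that
$$K\delta^2\to\infty,\qquad K\delta^p\to0,\qquad K\log n=o(R^2).$$
Let $B=\{i:z_i>\delta R\}$, and let $A$ be the set of sites at distance less than $k$ from $B$. The bound $\mathbb P(\#B>K)\le(2n)^Ke^{-K\delta^2R^2/(2\bar\sigma^2)}$ gives
$$R^{-2}\log\mathbb P(\#B>K)\to-\infty.\tag{3.4}$$

Suppose that $\#B\le K$. Every term meeting $B$ has all its sites in $A$. At most $2k^2K$ other terms meet $A$, and each of them is at most $(\delta R)^p$. Thus
$$F(z)\le F(z_A)+F(z_{A^c})+o(R^p),\tag{3.5}$$
with a deterministic error term.

Fix one of the at most $(n+1)^K$ possible values of $B$, and hence of $A$. The event that $B$ takes this value is contained in $\{\max_{i\notin A}z_i\le\delta R\}$. Conditionally on the latter event, $z_A$ keeps its law and is independent of $z_{A^c}$, which has the law of $\tilde z_{A^c}$. Also $F(\tilde z_{A^c})\le F(\tilde z)$ and $\#A\le2kK$. Therefore, for every increasing Borel set $\mathcal G\subset\mathbb R^2$,
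$$\mathbb P\big(\#B\le K,\ (\|z_A\|^2,F(z_{A^c}))\in\mathcal G\big)\le e^{o(R^2)}\,\mathbb P\big((\bar\sigma^2\chi_n,F(\tilde z))\in\mathcal G\big).\tag{3.6}$$
Here $\chi_n$ is a chi-square variable with $2kK$ degrees of freedom, independent of $\tilde z$.

Since $K=o(R^2)$, the variable $\chi_n/R^2$ satisfies the LDP with speed $R^2$ and rate $x/2$ on $\mathbb R_+$. By contraction, $M(\bar\sigma^2\chi_n/R^2)^{p/2}+\tilde\xi_n$ satisfies it with rate $I_\alpha$. Scaling $x$ and $y$ together shows that $I_\alpha$ is nondecreasing on $\mathbb R_+$. Hence (3.4)–(3.6) give
$$\limsup R^{-2}\log\mathbb P(\xi_n\ge x)\le-I_\alpha(x),\qquad x>0.$$
For $x<0$, stochastic domination gives $\mathbb P(\xi_n\le x)\le\mathbb P(\tilde\xi_n\le x)$, and $G_\alpha(x)=I_\alpha(x)$. These two tail bounds imply the upper bound for closed sets.

*Step 3: lower bound in (b).* Fix $y\ge0$ and $m\ge k$. Choose $w\in\mathbb R_+^m$ with $F(w)=y$ and $\|w\|^2=(y/M_m)^{2/p}$. Place $w$ on a set $A$ of $m$ consecutive sites nearest to a point where $\sigma$ is maximal. The event
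$$E=\{Rw_i\le z_i\le Rw_i+1\text{ for }i\in A,\quad z_i\le\delta R\text{ for }i\notin A\}$$
has probability $\exp(-R^2\|w\|^2/(2\bar\sigma^2)+o(R^2))$.

On $E$, each of the boundedly many terms meeting both $A$ and $A^c$ is $o(R^p)$. So $F(z)=R^py+F(z_{A^c})+o(R^p)$. Given $E$, the vector $z_{A^c}$ has the law of $\tilde z_{A^c}$, and $F(\tilde z_{A^c})=F(\tilde z)+o(R^p)$. For $\varepsilon>0$ and large $n$, it follows that
$$\mathbb P(|\xi_n-x|<2\varepsilon)\ge\mathbb P(E)\,\mathbb P(|\tilde\xi_n-(x-y)|<\varepsilon).$$
Apply Step 1, let $m\to\infty$, and optimise over $y$. This proves (b).

*Step 4: part (c).* If $b_n/n^{1/(2p-2)}\not\to0$, then $R^2/b_n^2\to\alpha<\infty$ along a subsequence. The proof of (b) applies along it and gives $\liminf b_n^{-2}\log\mathbb P(\xi_n>x)\ge-\alpha J(x)$ for $x>0$. For large $x$ this exceeds $-x^2/(2\Sigma)$. $\Box$

### Proof of Theorem 2.2

Replacing $f$ by $\sigma^{-p}f(\sigma\,\cdot)$, we may take $\sigma=1$. Put $f_i=f(Z_{i+1},\dots,Z_{i+k})$ and $\Phi_m=f_0+\dots+f_{m-1}$. The variable $\Phi_m$ depends on
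$$\zeta=(Z_1,\dots,Z_m),\qquad\omega=(Z_{m+1},\dots,Z_{m+k-1}).$$
For large $\tau$, let $\mathbb P_{m,\tau}$ be the law under which the coordinates of $\zeta$ have variance $\tau^2$, the others being unchanged. Shifting indices gives
$$\mathbb E_{k+1,\tau}\Phi_{k+1}=\tau^p+\mathbb E_{k,\tau}\Phi_k.$$
So we can choose $m\in\{k,k+1\}$ with $\mathbb E_{m,\tau}|\Phi_m|\ge\tau^p/2$.

For a small fixed $\varepsilon>0$, the variable $Y=|\Phi_m|-\varepsilon\max(\|\zeta\|,\tau)^p$ has mean at least $1$ under $\mathbb P_{m,\tau}$. Its second moment is at most $\tau^C$. By the Cauchy–Schwarz inequality, $\mathbb P_{m,\tau}(Y>0)\ge\tau^{-C}$.

The events $\{\|\zeta\|>\tau\log\tau\}$ and $\{\|\omega\|>\log\tau\}$ have probability smaller than every negative power of $\tau$. Discard them, and split the range of $\max(\|\zeta\|,\tau)$ dyadically. We find $t\ge\tau$ such that
$$E=\{|\Phi_m|\ge\varepsilon(t/2)^p,\ \|\zeta\|\le t,\ \|\omega\|\le\log\tau\}$$
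satisfies $\mathbb P_{m,\tau}(E)\ge\tau^{-C-1}$. Since $d\mathbb P_{m,\tau}/d\mathbb P\le e^{\|\zeta\|^2/2}$, we get $\mathbb P(E)\ge e^{-t^2}$ for large $\tau$.

Fix $x>0$, and let $n$ be the largest integer with $2xb_n\sqrt n\le\varepsilon(t/2)^p$. As $\tau\to\infty$ we have $n\to\infty$ and $\log\tau=O(\log n)$. Because $a\ge1/(2p-2)$,
$$t^2\le Cx^{2/p}n^{(2a+1)/p}\le Cx^{2/p}b_n^2,$$
with $C$ independent of $x$.

Condition on $(\zeta,\omega)\in E$. In $\sum_{i=m}^{n-k}f_i-n$, the $k-1$ terms involving $\omega$ have $L^2$ norms bounded by a power of $\log n$. The other terms have mean $1$ and are $(k-1)$-dependent. The conditional second moment of this quantity is thus $O(n)$, so its modulus is at most $xb_n\sqrt n$ with conditional probability at least $1/2$. Hence
$$\mathbb P\big(n|V_n(f)-1|\ge xb_n\sqrt n\big)\ge\tfrac12\exp(-Cx^{2/p}b_n^2)$$
for arbitrarily large $n$. $\Box$

### Proof of Proposition 2.3

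Suppose that $r_1,r_k\ge2$ and $m>k$. We move mass between two sites, as in Motzkin and Straus [21]. On $\mathbb R_+^m$, the coordinate $u_1$ occurs only in $T_0$, with power $r_1$. The coordinate $u_m$ occurs only in the different term $T_{m-k}$, with power $r_k$. So $F$ is convex in $(u_1^2,u_m^2)$. With $u_1^2+u_m^2$ fixed, it is maximal when one of the two vanishes. Thus $M_m=M_{m-1}$, and $M=M_k$.

Suppose that $r_k<2$; the case $r_1<2$ is symmetric. Let $u$ attain $M_m$, where $m\ge k$, and let $T_i(u)$ be its last nonzero term. Then $u_{i+k+1}=0$ and $i+k+1\le m+1$. Changing this coordinate to $\varepsilon$ raises $F$ by at least $c\varepsilon^{r_k}$, and raises $\|u\|^p$ by $O(\varepsilon^2)$. Hence $M_{m+1}>M_m$.

Finally, the terms $T_i$ with $i$ in one residue class modulo $k$ use disjoint sets of sites. As $p>2$, their sum is at most $M_k\|u\|^p$. This gives $M\le kM_k$. $\Box$

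### Proof of Theorem 2.4

We start with a lemma of concentration–compactness type [18]. Put $C_0=(2/M)^{1/p}$.

**Lemma 3.1.** *There is $c_0>0$ with the following property. For each $\eta\in(0,1)$ there are $\varepsilon\in(0,\frac12)$ and an integer $D\ge k$ such that, if $F(w)\ge1-\varepsilon$ and $M\|w\|^p\le1+\varepsilon$, then $\max_iT_i(w)\ge c_0$ and the set $\{i:w_i\ge\eta\}$ has diameter at most $D$.*

*Proof.* We have $\|w\|\le C_0$. By (3.1), $\frac12\le F(w)\le C_0^2\max_iT_i(w)^{1-2/p}$. This gives $c_0$.

Suppose that $w_i,w_j\ge\eta$ with $j-i>D$. Each term straddles fewer than $k$ of the cuts between $i$ and $j$. So at some cut the straddling terms have total at most $kF(w)/D$. Write $w=w'+w''$ according to this cut. Both parts have squared norm at most $\|w\|^2(1-\eta^2/C_0^2)$. Therefore
$$(1-k/D)(1-\varepsilon)\le M(\|w'\|^p+\|w''\|^p)\le(1+\varepsilon)(1-\eta^2/C_0^2)^{(p-2)/2}.$$
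This is false for small $\varepsilon$ and large $D$. $\Box$

Let $\theta=nV+R^p$, $\mathcal E=\{F(z)\ge\theta\}$ and $\mathbb Q=\mathbb P(\,\cdot\mid\mathcal E)$. Put $u=z/R$. By Theorem 2.1(b),
$$\log\mathbb P(\mathcal E)\sim-J(1)R^2.\tag{3.7}$$
Also $R^2=O(n^{2/p})$ and $\log R\asymp\log n$.

The LDP only detects increments of order $R$, which are treated in Step 1. The smaller ones require the finer estimate of Step 2.

*Step 1: a single core.* Fix a small $\eta$, to be chosen in Step 4, and take $\varepsilon,D$ from the lemma. Let $A,B$ be the random sets of Step 2 in the proof of Theorem 2.1. By (3.4), (3.6) with $\alpha=0$, and (3.7), each of the events
$$\{\#B>K\},\qquad\{F(z_{A^c})>nV+\varepsilon R^p/2\},\qquad\{M\|z_A\|^p>(1+\varepsilon)R^p\}$$
has probability $o(\mathbb P(\mathcal E))$. On the rest of $\mathcal E$, (3.5) shows that the lemma applies to $w=u_A$. Outside $A$ we have $u_i\le\delta$.

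Thus $\max_iu_i\le C_0$ and $T_{i_n}(u)\ge c_0$. Each coordinate in that term is then at least a constant $c_1>0$ independent of $\eta$. Take $\eta<c_1$ and enlarge $D$ by $k$. With $\mathbb Q$-probability tending to one,
$$\max_iu_i\le C_0,\qquad u_{i_n+1},\dots,u_{i_n+k}\ge c_1,\qquad u_i\le\eta\ \text{ for }|i-i_n|>D.\tag{3.8}$$

*Step 2: almost optimality at every pair of sites.* Let $H(u)=\sum_{i=1}^nu_i^2/s_i^2$ and $\epsilon_n=8\log n/R^2$. We claim that, with $\mathbb Q$-probability tending to one,
$$H(u)\le H(u')+\epsilon_n\quad\text{whenever }u'\in\mathbb R_+^n\text{ differs from }u\text{ at two sites at most and }F(u')\ge F(u).\tag{3.9}$$

Fix $i\ne j$ and condition on the other coordinates. In the variables $(|Z_i|,|Z_j|)$, the section of $\mathcal E$ is a closed increasing subset of $\mathbb R_+^2$. If it is nonempty, let $(\zeta_1,\zeta_2)$ be a point of it with least squared norm $h$. The section contains the quadrant above this point. Since $\mathbb P(|Z_1|\ge t)\ge ce^{-t^2/2}/(1+t)$, its probability is at least $ce^{-h/2}/(1+h)$. On the other hand,
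$$\mathbb P(Z_i^2+Z_j^2>h+8\log n)=n^{-4}e^{-h/2}.$$
Integrating over the other coordinates gives
$$\mathbb Q\big(h\le n,\ Z_i^2+Z_j^2>h+8\log n\big)\le Cn^{-3}.$$
On $\mathcal E$, under (3.8), we have $h\le Z_i^2+Z_j^2\le CR^2\le n$ for large $n$. A union bound over pairs proves (3.9).

*Step 3: two local inequalities.* Work on the event where (3.8) and (3.9) hold. Relabel the sites so that $i_n=0$. We treat the sites to the right of the core; the left side is symmetric. The constants in this step do not depend on $\eta$.

On $[c_1/2,C_0+1]$, the derivatives of $F$ and $H$ with respect to $u_1$ lie between two positive constants. For $F$, the lower bound comes from the term $T_0$. So there is $c_2>0$ such that, for $0\le d\le c_2$, a change of $u_1$ can achieve either of the following:

- raise $F$ by at least $d$, while raising $H$ by at most $Cd$;
- lower $H$ by at least $cd$, while lowering $F$ by at most $d$.

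A site $l>k$ shares no term with site $1$, so changes at these two sites act additively on $F$.

Let $l>D+k$. Setting $u_l=0$ lowers $F$ by $d=\sum_{j=1}^kT_{l-j}(u)\le k\eta^p$, which is at most $c_2$ for small $\eta$. Compensate at site $1$ and apply (3.9). This gives
$$u_l^2\le C\sum_{j=1}^kT_{l-j}(u)+C\epsilon_n.\tag{3.10}$$

Next suppose that $r_k<2$, and let $l>k$ be a site of the sample. For a small constant $c_3$, put
$$\Pi_l=\prod_{j<k}u_{l-k+j}^{r_j},\qquad v_l=(c_3\Pi_l)^{1/(2-r_k)}.$$
If $u_l<v_l/2$, raise $u_l$ to $v_l$. This raises $H$ by at most $Cv_l^2$. It raises $F$ by at least
$$d=(1-2^{-r_k})\Pi_lv_l^{r_k}=(1-2^{-r_k})v_l^2/c_3.$$
As $\Pi_l$ is bounded, $d\le c_2$ when $c_3$ is small. Spending this gain at site $1$ lowers $H$ by at least $cd$. If $c_3$ is small enough, the net decrease of $H$ is at least $v_l^2$. By (3.9),
$$v_l^2>\epsilon_n\quad\Longrightarrow\quad u_l\ge v_l/2.\tag{3.11}$$

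*Step 4: solving the recursions.* Let $U_l=\max_{i\ge l}u_i$. For $l>D+k$, (3.10) gives
$$U_l^2\le C_1\prod_{j=1}^kU_{l-k+j}^{r_j}+C_1\epsilon_n.$$
Put $a_l=-\log\big((2C_1)^{1/(p-2)}U_l\big)$. Now fix $\eta$ so small that $a_l\ge1$ for all $l>D$. For $l>D+k$, and as long as $U_l^2>2C_1\epsilon_n$, we have
$$2a_l\ge\sum_{j=1}^kr_ja_{l-k+j},\qquad a_l\le C\log n.$$
If $r_k\ge2$, the first inequality is impossible because $p>2$. If $r_k<2$, induction and (2.1) give $a_l\ge\gamma_+^{\,l-D-k}$, and therefore $l\le\kappa_+\ell_n+C$. In both cases $U_l^2\le2C_1\epsilon_n$ for $l>\kappa_+\ell_n+C$. This proves (iii).

For (ii), suppose that $r_k<2$ and let $g_l=C_2\exp(-C_3\gamma_+^l)$. Since $(p-r_k)/(2-r_k)>1$, we can choose $C_2$ with
$$(c_3C_2^{\,p-r_k})^{1/(2-r_k)}\ge2C_2.$$
Then choose $C_3>0$ so that $g_l\le c_1$ for $1\le l\le k$. Thus $u_l\ge g_l$ at these sites.

If $u_i\ge g_i$ for $1\le i<l$, where $l>k$, then (2.1) gives $v_l\ge2g_l$. If also $g_l\ge R^{-1/2}$, then $v_l^2>\epsilon_n$ for large $n$, and (3.11) gives $u_l\ge g_l$. By induction, $z_l\ge R^{1/2}$ at all sites of the sample with $1\le l\le\kappa_+\ell_n-C$. This proves (ii) once (i) is known.

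*Step 5: the core is far from the boundary.* Return to the original labels. Let $\mathcal E'$ be the part of $\mathcal E$ where (3.8) and (3.9) hold and $i_n\le\log n$. Put $N=\lceil2\log n\rceil$. On $\mathcal E'$, the largest $|Z_i|$ has index at most $N$, and $z_i\le C\sqrt{\log n}$ for $i>N$.

Rotate $Z=(Z_1,\dots,Z_n)$ cyclically to the right by $d\in\{N,2N,\dots,N^2\}$. The $N$ images of $\mathcal E'$ have the same probability. They are disjoint, as the position of the largest $|Z_i|$ shows.

By (C1), each term that does not pass the right boundary is multiplied by at least $1-Cd/n$. The other $d$ terms were each at most $C(\log n)^{p/2}$. Since $\theta\ge nV$, we obtain
$$N\,\mathbb P(\mathcal E')\le\mathbb P\big(F(z)\ge(1-e_n)\theta\big),\qquad e_n=C(\log n)^{2+p/2}/n.$$

Let $\lambda=(1-e_n)^{-1/p}$ and $e_n'=(1-\lambda^{-2})/2\le e_n$. By homogeneity, the last probability equals $\mathbb E[\mathbf 1_{\mathcal E}L]$, where
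$$L=\lambda^{-n}e^{e_n'\|Z\|^2}\le e^{e_n'(\|Z\|^2-n)}$$
is the density of the law of $\lambda Z$ with respect to that of $Z$.

Apply Hölder's inequality with exponent $q=R^2$. We have $qe_n\to0$ and $qe_n^2n\to0$. Since $\mathbb Ee^{s(Z_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$, (3.7) gives
$$\mathbb E[\mathbf 1_{\mathcal E}L]\le\mathbb P(\mathcal E)^{1-1/q}\,e^{2qe_n^2n}\le C\,\mathbb P(\mathcal E).$$
Thus $\mathbb Q(\mathcal E')\le C/N\to0$. The right boundary is treated in the same way. This proves (i). $\Box$

### Proof of Theorem 2.5

*Step 1: the Laplace transform.* For $\lambda<1/2$, the operator $\mathcal K_\lambda$ is self-adjoint and Hilbert–Schmidt, with a strictly positive kernel. By Jentzsch's theorem, its norm is a simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus. Consequently $e^{-m\Lambda(\lambda)}\mathcal K_\lambda^m$ converges in norm to the projection on that eigenfunction. An isolated simple eigenvalue of an analytic family of operators is analytic, so $\Lambda$ is analytic.

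Let $\lambda<\lambda_*:=1/(2\bar\sigma^2)$. Then
$$\mathbb Ee^{\lambda nV_n}=\langle1,\mathcal K_{\lambda s_1s_2}\cdots\mathcal K_{\lambda s_{n-1}s_n}1\rangle\le\exp\sum_{i<n}\Lambda(\lambda s_is_{i+1}).$$
For a lower bound, divide $[0,1]$ into $N$ equal intervals. On each, replace $\lambda s_is_{i+1}$ by the minimum of $\lambda\sigma^2-1/N$ on that interval. For large $n$ this decreases the kernels. We obtain a product of $N$ operator powers, and the resulting scalar product is asymptotic to a positive constant times the product of their norms. Letting $n\to\infty$ and then $N\to\infty$ gives
$$\frac1n\log\mathbb Ee^{\lambda nV_n}\to\Gamma(\lambda):=\int_0^1\Lambda(\lambda\sigma_t^2)\,dt.$$
The case $\sigma=1$ shows that $\Lambda$ is convex and nondecreasing.

*Step 2: the singularity at $1/2$.* Let $\lambda=\rho/(1+\rho^2)$ and $\psi(x)=e^{\lambda\rho x^2/2}$. Both $\psi$ and $x\psi$ belong to $L^2(\nu)$. Substituting $x_i=\sqrt{1+\rho^2}\,y_i$ in the joint density of $(Y_i)$ gives
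$$\mathbb P(Y_1,\dots,Y_n>0)=\sqrt{1-\rho^2}\,\big(2\sqrt{1+\rho^2}\big)^{-n}\langle\psi,\mathcal K_\lambda^{n-1}\psi\rangle.$$
This proves (2.2).

Replacing one $\psi$ by $x\psi$ shows that $m_n=\mathbb E[Y_n;\,Y_1,\dots,Y_n>0]$ also satisfies $m_n^{1/n}\to\mathsf P(\rho)$. Since $\mathbb E[Y_{n+1}^+\mid Y_1,\dots,Y_n]\ge\rho Y_n$, we have $m_{n+1}\ge\rho m_n$. Hence $\rho\le\mathsf P(\rho)\le1$ for $0<\rho<1$. By (2.2), as $\lambda\uparrow1/2$,
$$\tfrac32\log2-\Lambda(\lambda)\asymp1-\rho\asymp(\tfrac12-\lambda)^{1/2}.$$
By convexity, $\Lambda'(\frac12-t)$ lies between the slopes of the chords over $[\frac12-Ct,\frac12-t]$ and $[\frac12-t,\frac12)$. Taking $C$ large yields
$$\Lambda'(\lambda)\asymp(\tfrac12-\lambda)^{-1/2}.$$
By monotone convergence, $x_c:=\Gamma'(\lambda_*-)$ is therefore finite exactly when $\int(\bar\sigma-\sigma_t)^{-1/2}dt<\infty$. The Legendre transform $I$ is strictly convex on $(V,x_c)$. If $x_c<\infty$, it is affine on $[x_c,\infty)$ with slope $\lambda_*$.

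*Step 3: the LDP.* Chernoff's inequality gives the upper bound. Exponential tilting, as in the Gärtner–Ellis theorem, gives the local lower bound at each point $\Gamma'(\lambda)$ with $\lambda<\lambda_*$. To the left of $\Gamma'(-\infty)$ the function $I$ is infinite, and at that point it equals its limit from the right. It remains to treat $x\ge x_c$.

For $0<\eta<1$, put $\sigma^\eta=\min(\sigma,\eta\bar\sigma)$, and mark the associated objects by $\eta$. This function attains its maximum on an interval, so $x_c^\eta=\infty$ and its full LDP is already proved. Using the same $Z_i$, we have $V_n\ge V_n^\eta$. Since $\sigma^\eta\ge\eta\sigma$, we have $\Gamma^\eta(\lambda)\ge\Gamma(\eta^2\lambda)$ for $0\le\lambda<\lambda_*/\eta^2$. Hence $I^\eta(x)\le I(x/\eta^2)$ for $x>V$.

Let $\eta\uparrow1$. Together with the upper bound, this gives $n^{-1}\log\mathbb P(V_n>x)\to-I(x)$ for every $x>V$. As $I$ is continuous and strictly increasing there, subtracting two tails gives the local lower bound. $\Box$

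## 4. Appendix A

For independent variables, the role of (1.1) goes back to Chen and to Ledoux [17]; see also Eichelsbacher and Löwe [13]. Chen [6] treated stationary $m$-dependent sequences, and the appendix of [8] concerns nonstationary ones. Our truncated summands form a triangular array, and we need their Laplace transform. The proof uses the same classical division into long and short blocks.

### 4.1. Laplace transforms for $m$-dependent random variables

**Proposition 4.1.** *Fix $m\ge0$. For each $n$, let $(Y_{n,i})_{i\le n}$ be centred and $m$-dependent, with sum $S_n$. Let $t_n\to0$. Suppose that $\operatorname{Var}(S_n)/n\to\Sigma$ and that, for every $L>0$,*
$$\limsup_{n\to\infty}\max_i\mathbb E\big[|Y_{n,i}|^3e^{L|t_nY_{n,i}|}\big]<\infty.$$
*Then $\log\mathbb Ee^{t_nS_n}=(\Sigma/2+o(1))\,nt_n^2$.*

*Proof.* Fix an integer $\ell>m$. A sum $\zeta$ of at most $\ell$ of the variables is bounded in modulus by $\ell$ times the largest of their moduli. It therefore satisfies the same moment condition. For fixed real $a$, Taylor's formula gives, uniformly over such sums,
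$$\log\mathbb Ee^{at_n\zeta}=\tfrac12a^2t_n^2\operatorname{Var}\zeta+O(|t_n|^3).$$

Divide the indices into alternating blocks of lengths $\ell$ and $m$, and write $S_n=S_n'+S_n''$ accordingly. Each of the two parts is a sum of independent blocks. Thus
$$\log\mathbb Ee^{at_nS_n'}=\tfrac12a^2t_n^2\operatorname{Var}S_n'+o(nt_n^2),$$
and the same holds for $S_n''$. For large $n$, with $C$ independent of $\ell$,
$$\operatorname{Var}S_n''\le Cn/\ell,\qquad|\operatorname{Var}S_n'-\operatorname{Var}S_n|\le Cn/\sqrt\ell.$$

For conjugate exponents $a,a'>1$, Hölder's inequality gives
$$\log\mathbb Ee^{t_nS_n}\le\tfrac1a\log\mathbb Ee^{at_nS_n'}+\tfrac1{a'}\log\mathbb Ee^{a't_nS_n''},$$
$$\log\mathbb Ee^{t_nS_n'/a}\le\tfrac1a\log\mathbb Ee^{t_nS_n}+\tfrac1{a'}\log\mathbb Ee^{-a't_nS_n''/a}.$$
Divide by $nt_n^2$, the case $t_n=0$ being trivial. Let $n\to\infty$, then $\ell\to\infty$, then $a\downarrow1$. $\Box$
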